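\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\mo}{m^{\circ}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\prf}{\smallskip\noindent\textit{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Exact distortion of lossy data compression with random gates of large arity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the compression protocol of Ciliberti, M\'ezard and Zecchina, each
reconstructed letter is the output of a random non-linear gate that reads
$K$ randomly chosen bits. The distortion under optimal encoding was predicted
by the cavity method with one step of replica symmetry breaking. We prove
that the prediction is exact at each fixed non-trivial rate, for all
sufficiently large $K$. The theorem holds for every finite memoryless source
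with an integer-valued distortion measure. It covers almost all truth tables
drawn from an optimal reproduction law, and also parity checks for unbiased
bits. In a narrow energy window above the ground state, we prove that the
number of valleys grows at the predicted rate, and that survey propagation
computes the marginals of a weighted measure on these valleys. The proof
needs no interpolation bound and no symmetry of the gates. It does not
provide an efficient encoder.
\end{abstract}

\maketitle

\emph{Introduction.} A sparse random constraint satisfaction problem (CSP)
with too many constraints has no solution, and one asks instead for its
ground state energy. The cavity method answers this question by assuming that
the low energy configurations form many distant valleys with no further
structure. This assumption is called one-step replica symmetry breaking
(1RSB). It leads to the survey propagation (SP) equations, and to formulas
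for the number of valleys and for the energy of the lowest one~\cite{MP,MZ}.

Parts of this picture are now theorems. Ding, Sly and Sun proved the 1RSB
value of the $K$-SAT threshold for large $K$~\cite{DSS} (see~\cite{allk} for
recent work on small $K$). Interpolation bounds the energy from below in
models with a convexity property, such as $K$-SAT and parity checks of even
arity~\cite{FL}. For such models the M\'ezard--Parisi formula has recently
been established~\cite{OAI,Pan}. It is a variational problem over any number
of levels of symmetry breaking, and it does not say when one level suffices.
At positive energy this is a real question. For regular NAE-SAT, Bartha, Sun
and Zhang showed that the 1RSB value fails at high density, and they left
open whether it holds at lower density~\cite{BSZ}.

Lossy compression takes place at positive energy. Following a suggestion of
Martinian and Yedidia~\cite{MY}, Ciliberti, M\'ezard and Zecchina compressed
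unbiased bits by searching for the ground state of a CSP made of random
non-linear gates~\cite{CMZ}. They evaluated the distortion by the 1RSB method,
as was also done for parity checks~\cite{CM}. They conjectured that the result
is exact below a stability threshold, and they raised the question of larger
alphabets. Rigorous work on sparse compressors has given upper and lower
bounds on the distortion~\cite{bounds,GV}. To our knowledge neither side of
the 1RSB prediction had been proved for random gates. We know of no convexity
property for them, and a fixed truth table has no gauge symmetry.

We prove the prediction for large $K$, in the following setting. The source
letters $x$ are independent, with a law $p$ on a finite alphabet. The
reproduction letters $\hat x$ also form a finite set, and the distortion
$d(x,\hat x)$ takes values in $\{0,\dots,L\}$. Any non-negative rational
distortion measure has this form after rescaling. We fix a rate $R$, in bits,
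strictly between zero and the rate needed for the least possible distortion.
We write $D$ for Shannon's distortion at rate $R$, and put
\[
\Lambda(y,Q')=\sum_x p(x)\ln\sum_{\hat x}Q'(\hat x)\,e^{-y\,d(x,\hat x)} .
\]
The parametric form of the rate-distortion function~\cite{Berger} provides a
slope $y_0>0$ and an optimal reproduction law $Q$ such that
\begin{equation}
\max_{Q'}\Lambda(y_0,Q')=\Lambda(y_0,Q)=-R\ln2-y_0D,\qquad
\partial_y\Lambda(y_0,Q)=-D .
\label{shannon}
\end{equation}
Fix such a $Q$ and write $\Lambda(y)=\Lambda(y,Q)$. Since $R>0$, this function
is not linear. Hence $\Lambda''>0$ and $\bar D=-\Lambda'(0)>D>0$. The case of
Ref.~\cite{CMZ} has $L=1$, uniform $p$ and $Q$, and $0<R<1$.

\emph{The general idea.} The compressed word is $\sigma\in\{\pm1\}^N$. Each
source letter $x_a$, $a=1,\dots,M$, has a gate with $K$ input slots. The slots
hold independent uniformly chosen variables. The gate has a table $f_a$ that
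maps $\{\pm1\}^K$ to reproduction letters, drawn independently from a law
$\mathcal G$. We may assume that $\mathcal G$ is invariant under permutations
of the slots. The energy of the gate is $g_a=d(x_a,f_a)$, and
$E(\sigma)=\sum_a g_a(\sigma)$. An optimal encoder has distortion $E_0/M$,
where $E_0=\min_\sigma E(\sigma)$. We take $M$ to be Poisson with mean
$\alpha N$, where $\alpha=1/R$. Taking $M=\lfloor\alpha N\rfloor$ instead
changes $E_0$ by $o(N)$.

We shall count the valleys themselves, instead of configurations or fixed
points of a message passing rule. Put $\gamma=K^{-100}$ and
$\Omega=\{\sigma:E(\sigma)\le\alpha(D+\gamma)N\}$. Join two elements of
$\Omega$ when their overlap $\sigma\cdot\sigma'/N$ exceeds $1/2$. The
connected components are the \emph{valleys}. A valley $V$ has a minimum energy
$E_V$, and we choose a minimizer $\sigma^V$. The cost of forcing variable $i$
to the value $s$, and the corresponding \emph{field}, are
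\[
\Gamma_i^V(s)=\min_{\sigma\in V,\ \sigma_i=s}E(\sigma)-E_V,\qquad
h_i^V=\big[\Gamma_i^V(-)-\Gamma_i^V(+)\big]_L ,
\]
where $[\,\cdot\,]_L$ is truncation to $[-L,L]$.

To select valleys of energy close to $eN$ we use a smooth cutoff. Let
\[
Y=[y_-,y_+],\qquad y_-=\frac{\ln(\bar D/D)}{2L},\qquad y_+=2y_0 .
\]
Since $D\ge e^{-y_0L}\bar D$, we have $y_-\le y_0/2$. Let $\varphi(0)=0$, with
$\varphi'=y_-$ on $(-\infty,0]$, $\varphi'=y_+$ on $[\sqrt N,\infty)$, and
$\varphi'$ linear in between. With $U$ uniform on $[0,1]$, set
\begin{equation}
\theta=eN+U\sqrt N,\qquad Z=\sum_V \exp[-\varphi(E_V-\theta)],\qquad
\mu(V)=\exp[-\varphi(E_V-\theta)]/Z .
\label{mu}
\end{equation}
Adding a gate shifts each $E_V$ by at most $L$, and it does not split or merge
low valleys. This makes a rigorous cavity computation possible for $\mu$.

\emph{Message passing.} A \emph{survey} is a probability law on the fields
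$\{-L,\dots,L\}$. We use the $\ell^1$ norm for laws, and $\mo$ denotes the
uniform law on $\{-L,L\}$. A gate that receives fields $h_1,\dots,h_K$ has
effective energy
\[
\tilde g(h)=\min_{s\in\{\pm1\}^K}\Big[g(s)+\sum_l(-s_lh_l)_+\Big].
\]
Since $0\le g\le L$, this minimum is unaffected by the truncation of the
fields. We write $\tilde g(s,h)$ for the same minimum when the first input is
fixed to $s$ and the other slots receive fields.

A \emph{star} is a central variable together with its gates. Its inputs are
the other slots of these gates. Given fields on the inputs, put
\[
\varepsilon(s)=\sum_a\tilde g_a(s,h),\qquad \Delta=\min_s\varepsilon(s),\qquad
h_0=[\varepsilon(-)-\varepsilon(+)]_L .
\]
Now draw the input fields independently from surveys $m=(m_j)$, and write
$\Ex_m$ for the average. The SP update $F$ and its normalizations are
\begin{equation}
z_*(m)=\Ex_m e^{-y\Delta},\qquad
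F(m)(h)=\frac{\Ex_m[e^{-y\Delta}\mathbf 1\{h_0=h\}]}{z_*(m)},\qquad
z_g(m)=\Ex_m e^{-y\tilde g}.
\label{sp}
\end{equation}
For $L=1$ these are the SP equations with reweighting parameter $y$ of
Refs.~\cite{MZ,CMZ}, written for variable-to-gate messages.

On a given instance, start all messages at $\mo$. In each round, update the
message from $i$ to $a$ by applying $F$ to the star of $i$ without $a$. Let
$m_i^{(r)}(y)$ be the survey of $i$ at round $r$, obtained by using its whole
star in that round. A \emph{random star} has a Poisson$(\alpha K)$ number of
independent random gates. Feeding it independent surveys of law $P$ produces a
survey whose law we call $T_yP$. With the same inputs, define
\begin{equation}
\mathcal B(y,P)=\Ex\ln z_*-\alpha(K-1)\,\Ex\ln z_g .
\label{bethe}
\end{equation}

\emph{Non-linear nodes.} Put $\eta=e^{-K/10}$. A \emph{$\delta$-noisy pair}
consists of a uniform $s\in\{\pm1\}^K$ and a copy $s'$ in which each coordinate
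is flipped independently with probability $\delta$. We call $\mathcal G$
\emph{mixing} if it has the following two properties.

(G1) For a fixed table, let $\pi_\pm$ be the law of
$(f(\pm,+,\xi),f(\pm,-,\xi))$ for uniform $\xi\in\{\pm1\}^{K-2}$, and let $Q_f$
be the law of $f(s)$ for uniform $s$. Then
$\Ex_f(\|\pi_+-\pi_-\|+\|Q_f-Q\|)\le\eta$.

(G2) For a $\delta$-noisy pair with $\delta\le1/2$ and a random table, the law
of $(f(s),f(s'))$ is within $2e^{-K\delta}+\eta$ of $Q\otimes Q$.

Almost all tables qualify. Draw the $2^K$ entries independently from $Q$.
Consider the laws in (G1), for each choice of two slots, and the law of
$(f(s),f(s'))$ for each fixed non-empty set of flipped coordinates. Each of
these is an average of at least $2^{K-2}$ independent terms with mean $Q$ or
$Q\otimes Q$. By Hoeffding's inequality they are all within $2^{-K/4}$ of their
means, except with probability at most $\exp(-2^{K/3})$ for large $K$. The same
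holds for balanced binary tables, since conditioning on balance costs a factor
$O(2^{K/2})$. Every law supported on such tables is mixing. This covers one
typical table, a list of thirty as in Ref.~\cite{CMZ}, and a fresh random table
for each gate. Parity checks are mixing when $Q$ is uniform on two letters.

\stm{Theorem} \textit{Fix $p$, $d$, $R$ and $Q$ as above. There are $K_0$ and
$c>0$ such that the following holds for every $K\ge K_0$ and every mixing law
$\mathcal G$.}

\textit{(a) For $y\in Y$, the laws $T_y^r\delta_{\mo}$ converge as
$r\to\infty$ to a fixed point $P_y$ of $T_y$. The function
$B(y)=\mathcal B(y,P_y)$ is continuously differentiable and strictly convex.}

\textit{(b) In probability and in mean,}
\begin{equation}
\lim_{N\to\infty}\frac{E_0}{N}=e_*:=\max_{y\in Y}\Big(-\frac{B(y)}{y}\Big).
\label{main}
\end{equation}
\textit{The limiting distortion $Re_*$ lies between $D$ and $D+e^{-cK}$.}

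\textit{(c) Let $e_*<e\le e_1:=\alpha(D+\gamma/10)$. In probability,}
\[
\frac1N\ln\#\{V:E_V\le eN\}\longrightarrow\Sigma(e):=\min_{y\in Y}\,[B(y)+ye]>0 .
\]

\textit{(d) For such $e$, let $y(e)$ be the minimizer in (c). Then $E_V/N\to e$
in probability under $\mu$, and for every $r$,}
\[
\limsup_{N\to\infty}\ \Ex\,\frac1N\sum_i
\big\|\mu(h_i^V=\cdot\,)-m_i^{(r)}(y(e))\big\|\le2^{1-r}.
\]

Several ingredients of the proof come from earlier work. Weighting valleys by
their energy is the physicists' method~\cite{Mon,MP}. Talagrand combined an
overlap gap with the cavity method in the fully connected $p$-spin model at
large $p$~\cite{Tal}. Gaps and frozen cores in sparse CSPs were obtained from
moments and expansion in Refs.~\cite{clust}. We also use the pinning
lemma~\cite{pin} and the increments of Aizenman, Sims and Starr~\cite{ASS}.
The main new steps are Lemma~5, which shows that the weight is shared by many
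valleys, and Lemmas~7 and~8, which exclude further structure inside a valley.

Below, $c$ and $C$ are positive constants that depend only on $p,d,R,Q$ and may
change from line to line. The arity $K$ is large and fixed, and $o(1)$ refers
to $N\to\infty$. An event is \emph{overwhelming} if its failure probability
decays faster than every power of $N$. For the Poisson instance $G$ and an
independent fresh gate $a$, we use the Mecke formula and the Poincar\'e
inequality~\cite{LP}:
\[
\Ex\sum_{a\in G}\phi(a,G)=\alpha N\,\Ex\,\phi(a,G+a),\qquad
\mathrm{Var}\,\phi(G)\le\alpha N\,\Ex[\phi(G+a)-\phi(G)]^2 .
\]

\emph{The fixed point.} Since $\Lambda$ is not linear, some source letter has
different distortions to two letters in the support of $Q$. By (G2) there is
therefore a constant $C_1$ such that, for a random gate and a $\delta$-noisy
pair,
\begin{equation}
\Pb[g(s)\ne g(s')]\ge c\qquad\text{if } C_1/K\le\delta\le1/2 .
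\label{sens}
\end{equation}
Let $I$ be the probability that flipping the first of $K$ uniform inputs changes
the energy of a random gate. Flipping the coordinates one at a time bounds the
left side of (\ref{sens}) by $K\delta I$. Hence $I\ge c$.

\stm{Lemma 1} \textit{Let $y\in Y$. If all inputs are $\mo$, then
$\Ex\|F-\mo\|\le e^{-cK}$ and
$\mathcal B(y,\delta_{\mo})=\ln2+\alpha\Lambda(y)+O(e^{-cK})$. Next, let the
inputs of a random star carry i.i.d.\ triples $(m_j,m_j',m_j'')$, independent
of the star. If each of the three surveys has mean distance at most $2K^{-10}$
from $\mo$, then}
\begin{equation}
\Ex\Big[\frac{z_*(m)}{z_*(m'')}\,\|F(m)-F(m')\|\Big]\le\frac12\,\Ex\|m_1-m_1'\| .
\label{contr}
\end{equation}

\prf First suppose that all inputs, except at most one, equal $\mo$. For each
gate put
\[
W_a(s)=\Ex_m e^{-y\tilde g_a(s,h)},\qquad
\xi_a=\Ex_m e^{-y[\tilde g_a(+,h)+\tilde g_a(-,h)]/2}.
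\]
Let $\eta_a$ be the quantity averaged in (G1), summed over the $K-1$ choices of
the second slot, so that $\Ex\eta_a\le K\eta$. Whatever the exceptional input,
$|W_a(+)-W_a(-)|\le\eta_a$. By Cauchy--Schwarz,
$\xi_a/\sqrt{W_a(+)W_a(-)}\le1$. Let $\rho_a\ge c$ be the value of this ratio
when all inputs of $a$ are $\mo$. In that case
\[
W_a(s)=\sum_{\hat x}Q(\hat x)e^{-yd(x_a,\hat x)}+O(\eta_a),\qquad
\xi_a=\frac{W_a(+)+W_a(-)}2-\frac12\,\Ex_m\big(e^{-y\tilde g_a(+,h)/2}-e^{-y\tilde g_a(-,h)/2}\big)^2 .
\]
Since $I\ge c$, we get $\Ex\rho_a\le1-c$.

Write $W(s)=\prod_aW_a(s)=\Ex_me^{-y\varepsilon(s)}$ and $\xi=\prod_a\xi_a$.
When $h_0\neq sL$ we have
$e^{-y\varepsilon(s)}\le Ce^{-y[\varepsilon(+)+\varepsilon(-)]/2}$. So the
unnormalized weight of $h_0=sL$ is $W(s)+O(\xi)$, and the weight of $|h_0|<L$
is $O(\xi)$. Also $\max_sW(s)\le z_*\le W(+)+W(-)$. It follows that
\[
\|F-\mo\|\le\omega:=\min\Big\{2,\ C\prod_a\rho_a+C\sum_a\eta_a\Big\},\qquad
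\Ex\,\omega\le e^{-cK}.
\]
With no exceptional input, the same estimates give
$\Ex\ln z_*=\ln2+\alpha K\Lambda(y)+O(e^{-cK})$ and
$\Ex\ln z_g=\Lambda(y)+O(\eta)$. This proves the first two claims.

Now take arbitrary inputs. Changing one field changes $\Delta$ by at most $L$.
So if input $j$ is replaced by a point mass $\delta_h$, the value of $z_*$
varies with $h$ by at most a factor $e^{yL}$. Thus $\ln z_*$ is $C$-Lipschitz in
each input. Moreover $F$ is an average of its values at $m_j=\delta_h$, with
weights that are $C$-Lipschitz in $m_j$. Replacing $m_j$ by $m_j'$ therefore
changes $F$ by at most
\[
C\|m_j-m_j'\|\,\max_h\big\|F|_{m_j=\delta_h}-\mo\big\| .
\]
In particular $F$ is $C$-Lipschitz in each input. So the maximum is at most
$\omega$ plus $C$ times the total distance of the other inputs from $\mo$.

Let $v_j\le6$ be the sum of the distances of $m_j,m_j',m_j''$ from $\mo$.
Replacing the inputs one at a time gives
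\[
\|F(m)-F(m')\|\le C\sum_j\|m_j-m_j'\|\Big(\omega+\sum_{l\ne j}v_l\Big),\qquad
\frac{z_*(m)}{z_*(m'')}\le\prod_l(1+Cv_l).
\]
Let $n$ be the number of inputs, which is $K-1$ times a Poisson$(\alpha K)$
variable. By independence, the left side of (\ref{contr}) is at most
\[
C\,\Ex\|m_1-m_1'\|\ \Ex\big[n(1+CK^{-10})^n(\omega+nK^{-10})\big]
\le CK^{-6}\,\Ex\|m_1-m_1'\| ,
\]
where we used Cauchy--Schwarz for the term containing $\omega$. \eop

\stm{Lemma 2} \textit{Part (a) of the theorem holds. Moreover $B'=-u$, where
$u(y)=-\partial_y\mathcal B(y,P)|_{P=P_y}$. The function $u$ is strictly
decreasing, and $B=\ln2+\alpha\Lambda+O(e^{-cK})$ and
$u=-\alpha\Lambda'+O(e^{-cK})$.}

\prf Take $m''=m$ in (\ref{contr}). Then $T_y$ preserves the set of laws with
mean distance at most $2K^{-10}$ from $\mo$, and it halves the Wasserstein
distance $\mathsf W$ on this set. So the iterates converge. They and $P_y$ have
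mean distance at most $2e^{-cK}$ from $\mo$.

Consider a star with $k$ gates. Its normalization is multilinear in the inputs
and varies by a bounded factor with each field. Hence the mixed difference of
$\ln z_*$ in two distinct inputs is at most $C$ times the product of the two
changes. Also $\partial_y\ln z_*$ is $Ck$-Lipschitz in each input. For
$1\le j\le3$, the $j$th derivatives in $y$ of $\ln z_*$ and $F$ are at most
$Ck^j$. The same bounds hold for $\ln z_g$ with $k=1$.

By Lemma 1 and the Lipschitz bounds, for all $y,y'\in Y$ and inputs of law
$P_{y'}$, both $\mathcal B(y,P_{y'})-\ln2-\alpha\Lambda(y)$ and
$\Ex\|F-\mo\|$ are $O(e^{-cK})$. Taylor's formula on $Y$ gives
$\sup\|\phi'\|\le C\sup\|\phi\|+C(\sup\|\phi\|\sup\|\phi''\|)^{1/2}$ for
functions with values in a normed space. So the first two $y$-derivatives of
the first quantity are also $O(e^{-cK})$, and so is $\Ex\|\partial_yF\|$. With
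(\ref{contr}), this gives $\mathsf W(P_y,P_{y'})\le e^{-cK}|y-y'|$. Thus
$u+\alpha\Lambda'$ has size and Lipschitz constant $O(e^{-cK})$, and $u$ is
strictly decreasing.

It remains to show that
$\mathcal B(y,P_{y'})-\mathcal B(y,P_y)=O(|y-y'|^2)$. Couple the two laws
optimally, and let each input switch independently from its $P_y$ value to its
$P_{y'}$ value with probability $t$. The second derivative of $\mathcal B$ in
$t$ is a sum of mixed differences, so it is $O(K^4\mathsf W^2)$. The first
derivative at $t=0$ vanishes. Indeed, for each gate $a$ of the star,
\[
z_*=z_*^{\setminus a}\ z_{g_a}\big(F^{\setminus a},\ \text{inputs of }a\big),
\]
where $\setminus a$ refers to the star without $a$. By the Mecke formula this is
again a random star, so $F^{\setminus a}$ has law $P_y$. Switching an input of
the star therefore has the same mean effect as switching an input of $z_g$.
The two terms of (\ref{bethe}) each count $\alpha K(K-1)$ inputs on average,
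and they cancel. \eop

For $|e-\alpha D|\le\alpha\gamma$, the minimizer $y(e)$ is thus the unique
solution of $u(y)=e$. It equals $y_0+O(\gamma)$, and $\Sigma'(e)=y(e)$. By
(\ref{shannon}), $\Sigma(\alpha D)=O(e^{-cK})$. So $\Sigma$ has a unique zero,
which lies within $e^{-cK}$ of $\alpha D$. By the definition of $\Sigma$, this
zero is the number $e_*$ in (\ref{main}).

\emph{Valleys.} Put $\delta_0=\gamma K^{-1/2}$ and $q_0=K^{-24}$. Moment
estimates give a coarse picture of the landscape.

\stm{Lemma 3} \textit{The following events are overwhelming.}

\textit{(i) For all $t$, at most $\exp(\alpha y_0tN+N^{3/4})$ configurations
have energy at most $\alpha(D+t)N$.}

\textit{(ii) Configurations of energy at most $\alpha(D+2\gamma)N$ have
magnetization $|\sum_i\sigma_i|/N\le C\sqrt\gamma$. Any two of them have
Hamming distance below $\delta_0N$ or overlap below $q_0$.}

\textit{(iii) $\alpha DN-o(N)\le E_0\le\alpha(D+e^{-cK})N$.}

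\prf Condition on the number of gates with each letter $x$, which we may take
to be $\alpha p(x)N+O(N^{2/3})$. For a fixed $\sigma$, the outputs of the gates
are i.i.d.\ with some law $Q'$. The Chernoff bound and (\ref{shannon}) give
\[
\Pb[E(\sigma)\le\alpha(D+t)N]\le2^{-N}\exp[\alpha y_0tN+O(N^{2/3})].
\]
Markov's inequality yields (i), the bound on the magnetization, and the lower
bound in (iii).

Next take $\sigma,\sigma'$ at distance $\delta N\le N/2$, with magnetizations at
most $\nu\le C\sqrt\gamma$. The two input strings of a gate have a law within
$CK\nu$ of a $\delta$-noisy pair. Its two energies $g,g'$ differ with
probability at least $c\min(K\delta,1)$. For $\delta\ge C_1/K$ this follows from
(\ref{sens}). For smaller $\delta$, the event that exactly one slot differs
contributes at least $K\delta(1-\delta)^{K-1}(I-CK\nu)$.

Let $H$ be the binary entropy in nats. The expected number of such pairs with
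both energies at most $\alpha(D+t)N$ is at most $\exp[N\min(A_1,A_2)+o(N)]$,
where
\begin{align*}
A_1&=H(\delta)-c\min(K\delta,1)+\alpha y_0t,\\
A_2&=H(\delta)-\ln2+C(e^{-K\delta}+\eta+K\nu)+2\alpha y_0t .
\end{align*}
To obtain $A_1$, apply the Chernoff bound with the weight
\[
e^{-y_0(g+g')/2}=\tfrac12(e^{-y_0g}+e^{-y_0g'})-\tfrac12(e^{-y_0g/2}-e^{-y_0g'/2})^2 ,
\]
and use (\ref{shannon}) with $Q'$ the average of the two output laws. To obtain
$A_2$, use the weight $e^{-y_0(g+g')}$ and (G2).

Choose a small constant $\delta_1$ with $H(\delta_1)<c/2$, where $c$ is the
constant in $A_1$. Take $t=2\gamma$. Then $A_1<0$ on $[\delta_0,\delta_1]$,
because $K\delta_0\gg\gamma$ and $\ln(1/\delta_0)\ll K$. Also $A_2<0$ on
$[\delta_1,(1-q_0)/2]$, because $\ln2-H(\delta)\ge q_0^2/2\gg K\sqrt\gamma$
there. This proves (ii).

Finally let $X$ count the configurations with magnetization at most $1/N$ and
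energy at most $\alpha DN$. Their output law is within $\eta+o(1)$ of $Q$. By
Cram\'er's theorem, (\ref{shannon}) and $\Lambda''>0$, we have
$\Ex X\ge\exp[-C\eta N-o(N)]$. For $t=0$ and $\nu=1/N$ we have
$\min(A_1,A_2)\le e^{-cK}+o(1)$ on $[0,1/2]$. Distances $\delta>1/2$ obey the
bound for $1-\delta$, since for a $\delta$-noisy pair and any function $\phi$,
\[
\Ex\,\phi(s)\phi(s')=\sum_S\hat\phi(S)^2(1-2\delta)^{|S|}.
\]
Hence $\Pb[X>0]\ge(\Ex X)^2/\Ex X^2\ge\exp(-Ne^{-cK})$. Resampling one gate
changes $E_0$ by at most $L$, so the bounded differences inequality gives the
upper bound in (iii). \eop

By (ii), each valley has diameter below $\delta_0N$, and configurations in
different valleys have overlap below $q_0$.

\emph{Frozen variables.} Call two variables adjacent if they share a gate. For
a set $S$ of variables, let $k_a$ be the number of slots of $a$ that hold an
element of $S$. Put
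\[
\kappa(S)=\sum_a(k_a-1)_+,\qquad
\iota(S)=\sum_ak_a\mathbf 1\{k_a\ge2\}\le2\kappa(S).
\]
Let $|S|=n\le N/K^2$ and $\tau=N/(K^2n)$. Then
$\ln\Ex\tau^{\kappa(S)}\le\alpha N\sum_{k\ge2}(Kn/N)^k\tau^{k-1}/k!\le\alpha n$,
so that
\begin{equation}
\Pb[\kappa(S)\ge j]\le e^{\alpha n}(K^2n/N)^j .
\label{kappa}
\end{equation}
Take $j=2n$ and sum over $S$. With probability $1-o(1)$, every set with
$|S|\le K^{-5}N$ has $\iota(S)\le4|S|$. In this section we assume this property
and the events of Lemma 3.

Let $|X_0|\le K^{-6}N$. Starting from $X=X_0$, repeatedly add to $X$ a disjoint
set $S'$ with $|S'|\le K^{-6}N$ and $\iota(X\cup S')-\iota(X)>8|S'|$. Stop when
no such set exists, and call the result a \emph{closure} of $X_0$. By induction,
each step satisfies $8(|X|-|X_0|)\le\iota(X)\le4|X|$, so $|X|\le2|X_0|$.

Write $\sigma^S$ for $\sigma$ with the variables in $S$ flipped, and put
$b_i=E(\sigma^{\{i\}})-E(\sigma)$. Call $i$ \emph{weak} for $\sigma$ if
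$b_i<w:=K^{1/4}$.

\stm{Lemma 4} \textit{Each $\sigma\in\Omega$ has fewer than $\delta_0N$ weak
variables. Moreover, let $X$ be a closure, let $|S|\le K^{-6}N$, and let $S'$ be
a union of connected components of $S\setminus X$. Then}
\begin{equation}
E(\sigma^S)-E(\sigma^{S\setminus S'})\ge\sum_{i\in S'}(b_i-16L).
\label{flip}
\end{equation}

\prf Compare the left side of (\ref{flip}) with $\sum_{i\in S'}b_i$. A gate
contributes equally to both unless it meets $S'$ and has at least two slots in
$S$. Such a gate causes an error of at most $2L$ per slot in $S'$. All its slots
in $S$ lie in $X\cup S'$. So the total error is at most
$2L[\iota(X\cup S')-\iota(X)]\le16L|S'|$.

By the same comparison and $\iota(S)\le4|S|$, flipping $\lceil\delta_0N\rceil$
weak variables would raise the energy by at most
$(w+8L)\lceil\delta_0N\rceil\le\alpha\gamma N$. This contradicts Lemma 3(ii).
\eop

For a valley $V$, take a closure of the weak set of $\sigma^V$. Call its
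elements \emph{soft}, and the other variables \emph{hard}. At most $2\delta_0N$
variables are soft. Suppose $\sigma\in V$ differs from $\sigma^V$ on some hard
variables. By (\ref{flip}), resetting them all lowers the energy by more than
$L$ for each one. Hence $h_i^V=L\sigma_i^V$ for hard $i$, and we have the
following property.

(H) Suppose that gates are added, and that no old variable occupies two new
slots. Then every minimizer of the new energy in the valley agrees with
$\sigma^V$ on its hard variables.

\emph{Counting valleys.} Fix $e\in J=[\alpha(D-\gamma/10),e_1]$. Set $Z=1$ when
an event of Lemma 3 fails, so that always $|\ln Z|\le CN$. Put
$\Psi_N(e)=\Ex\ln Z$, and write $\av{\cdot}$ for averages under $\mu$.

Call a valley \emph{deep} if $E_V\le\alpha(D+\gamma/2)N$. Both $E_0$ and
$\theta$ are at most $e_1N+\sqrt N$. So a valley of energy $\alpha(D+t)N$, with
$t\ge\gamma/2$, has at most $\exp[-2\alpha y_0(t-\gamma/10)N+o(N)]$ times the
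weight of the lowest valley. By Lemma 3(i), the valleys that are not deep have
exponentially small total mass. We ignore them from now on.

Put $y_V=\varphi'(E_V-\theta)$ and $\bar y=\av{y_V}=\partial_\theta\ln Z$. We
have $\partial_\theta\bar y=\av{(y_V-\bar y)^2}-\av{\varphi''}$ and
$\varphi''\le C/\sqrt N$. Integrating over $U$ gives
\begin{equation}
\Ex\av{(y_V-\bar y)^2}\le C/\sqrt N .
\label{var}
\end{equation}

Now let $G$ be obtained from $G^-$ by adding variables and gates, in numbers
that are bounded in probability. Suppose both satisfy Lemma 3. Extending or
restricting a configuration changes its energy by a bounded amount. By the gap
in Lemma 3(ii), this matches the deep valleys of either system one-to-one with
valleys of the other. Let $\Delta_V\ge0$ be the increase of $E_V$, and use the
same $\theta$ in both systems. By (\ref{var}),
\begin{equation}
\frac{Z(G)}{Z(G^-)}\simeq\av{e^{-\bar y\Delta_V}}_{G^-},\qquad
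\mu_G(V)\simeq\frac{\mu_{G^-}(V)\,e^{-\bar y\Delta_V}}{\av{e^{-\bar y\Delta_V}}_{G^-}},\qquad
\bar y(G)\simeq\bar y(G^-).
\label{cav}
\end{equation}
Here $\simeq$ means that the difference tends to zero in probability, in the
$\ell^1$ norm for measures.

Deleting a fixed number $n$ of variables, with their gates, changes the Poisson
mean by $O(1)$. The window of $\theta$ for size $N-n$ is shifted by $O(1)$, and
$\varphi$ changes uniformly by $o(1)$. So the remaining instance, together with
$\theta$, can be coupled to agree with the system of size $N-n$ with probability
$1-o(1)$. It also satisfies Lemma 3, by the same proof.

Call a sequence of sizes $N\to\infty$ \emph{liquid} if $\Ex\sum_V\mu(V)^2\to0$
along it. By (\ref{cav}), the shifted sequence $N-n$ is then liquid too.

\stm{Lemma 5} \textit{A sequence along which $\liminf\Psi_N(e)/N>0$ is liquid.}

\prf Add a fresh gate. For a given valley, its inputs are all hard with
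probability at least $1-2K\delta_0$. By (H), its energy in the new minimizer is
then its energy in $\sigma^V$. By (G1) and Lemma 3(ii), its mean energy in
$\sigma^V$ is $\bar D+O(K\sqrt\gamma)$. By (\ref{cav}), reweighting multiplies
$\mu(V)$ by at least $e^{-\bar yL}$, up to vanishing errors. So for every
continuous $\chi\ge0$, the Mecke formula gives
\[
(D+\gamma)\,\Ex\chi(\bar y)\ \ge\ \frac{\Ex[\chi(\bar y)\av{E_V}]}{\alpha N}\
\ge\ (\bar D-1/K)\,\Ex[\chi(\bar y)e^{-\bar yL}]-o(1).
\]
Recall that $\bar De^{-2y_-L}=D$. Take $\chi$ equal to one below $5y_-/4$ and
zero above $3y_-/2$. It follows that $\Pb[\bar y\le5y_-/4]\to0$.

By (\ref{var}), valleys of total mass $1-o(1)$ thus have $y_V>y_-$. This means
$E_V>\theta$, and so $\mu(V)\le1/Z$. Adding a gate changes $\ln Z$ by $O(1)$ on
an overwhelming event, and $U$ changes it by $O(\sqrt N)$. The Poincar\'e
inequality gives $\ln Z=\Psi_N(e)+o(N)$ in probability. Hence $Z\to\infty$ along
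the sequence. \eop

We next split $\mu$ into nearly product measures. Give each valley labels
$\ell_i^V\in\{-L,\dots,L\}$, with $\ell_i^V=L\sigma_i^V$ at hard variables.
Choose $n$ uniformly in $\{0,\dots,n_0-1\}$, and then $n$ independent uniform
variables, called pins. Partition the valleys into classes $A$ according to
their labels at the pins. Let $m_i^A$ be the law of $\ell_i^V$ under
$\mu(\cdot|A)$. Whenever pins are used, limits are taken as $N\to\infty$ and
then $n_0\to\infty$.

\stm{Lemma 6} \textit{(i) For fixed $k$ and independent uniform
$i_1,\dots,i_k$, the joint law of their labels under $\mu(\cdot|A)$ is within
$o(1)$ of $\bigotimes_lm_{i_l}^A$, in expectation and on $\mu$-average over
$A$. (ii) Along a liquid sequence, classes of total mass $1-o(1)$ satisfy
$N^{-1}\sum_i\|m_i^A-\mo\|\le K^{-10}$. We call these classes regular.}

\prf Let $H_n$ be the mean conditional entropy of a random label given $n$
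pins. It decreases with $n$. The mean relative entropy between the two laws in
(i) is $\sum_{l<k}(H_n-H_{n+l})$. Its average over $n$ is at most
$k^2\ln(2L+1)/n_0$, and Pinsker's inequality gives (i).

For (ii), the number of classes is bounded as $N\to\infty$. So two independent
samples from a typical class are different valleys with probability $1-o(1)$.
Their mean overlap is $N^{-1}\sum_i\av{\sigma_i^V}_A^2$, and it is therefore at
most $q_0+o(1)$. Finally
$\|m_i^A-\mo\|\le|\av{\sigma_i^V}_A|+2\mu(i\text{ soft}\,|A)$. The average of
the right side over $i$ is at most $\sqrt{q_0}+4\delta_0+o(1)$. \eop

\emph{Small rearrangements.} The SP equations assume that, within one valley,
the costs of forcing distant variables add up. This is the assumption tested
by the stability analysis of the 1RSB solution~\cite{MR}. We now prove it.

\stm{Lemma 7} \textit{Let $\mathcal N_n(V)$ count the connected sets of $n$
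variables of which at least $n/12$ are weak for $\sigma^V$. Along a liquid
sequence, $\limsup\Ex\av{\mathcal N_n}/N\le e^{-cKn}$ for each fixed $n$.}

\prf Fix a set $S$ of size $n$. Call a gate inner if it has at least two slots
in $S$, and outer if it has exactly one. Let $G^-$ be the rest of the instance.
These three families are independent. If $S$ is connected then
$\kappa(S)\ge n-1$. By (\ref{kappa}),
\[
\binom Nn\Pb[\kappa(S)\ge n-1]\le N(CK^2)^n,\qquad
\binom Nn\Pb[\kappa(S)\ge n]=O(1).
\]
So we may condition on $\kappa(S)=n-1$. Overwhelming events remain
overwhelming, and there are at most $n$ inner gates, with $\iota(S)\le2n$. It
suffices to show that a given $S_0\subset S$ with $|S_0|\ge n/12$ is entirely
weak with probability at most $e^{-cKn}+o(1)$.

The inputs of the new gates that lie outside $S$ are uniform in $G^-$, and they
are distinct with probability $1-o(1)$. Fix a valley $V$ of $G^-$, and give its
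soft variables the label $0$. Consider an outer gate $a$. If its outside inputs
are all hard, let $\hat g_a(s)$ be its energy when they take their values in
$\sigma^V$ and its variable in $S$ equals $s$. Put $\lambda_a=0$ in that case.
Otherwise put $\hat g_a=0$ and $\lambda_a=L$. These quantities depend on $V$
only through the labels of the inputs.

Let $\sigma$ be a new minimizer. Let $\partial i$ denote the outer gates at $i$,
and $\iota_i$ the number of inner slots at $i$. By (H),
\[
\sum_{i\in S}\sum_{a\in\partial i}\hat g_a(\sigma_i)\le\Delta_V\le
Ln+\sum_a[\hat g_a(+)+\lambda_a],\qquad
b_i\ge\sum_{a\in\partial i}[\hat g_a(-\sigma_i)-\hat g_a(\sigma_i)-\lambda_a]-L\iota_i .
\]
Using $b_i<w$ on $S_0$, we obtain
\begin{align*}
e^{-\bar y\Delta_V}\mathbf 1\{S_0\text{ weak}\}&\le e^{Cwn}
\prod_{i\in S_0}\prod_{a\in\partial i}e^{-\bar y[\hat g_a(+)+\hat g_a(-)-\lambda_a]/2}
\prod_{i\in S\setminus S_0}\sum_s\prod_{a\in\partial i}e^{-\bar y\hat g_a(s)},\\
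e^{-\bar y\Delta_V}&\ge e^{-Cn}\prod_ae^{-\bar y[\hat g_a(+)+\lambda_a]} .
\end{align*}
By (\ref{cav}), $\mu_G(S_0\text{ weak})$ is asymptotically at most the ratio of
the $\mu_{G^-}$-averages of the two right sides.

Apply Lemma 6 to $G^-$. We may keep only regular classes, and within a class
the averages factorize over the gates. The errors vanish in probability. This
is enough, since the quantity being bounded is at most one. By Jensen's
inequality, the ratio is at most the average, over two independent classes $A$
and $A'$, of the numerator in $A$ divided by the denominator in $A'$.

Fix $G^-$, $A$ and $A'$. Each outer gate now contributes an independent ratio of
two factors. If all surveys were $\mo$, this ratio would be $\xi_a/W_a(+)$ for a
gate at $S_0$, and $W_a(s)/W_a(+)$ otherwise. By the proof of Lemma 1, these
have means at most $1-c$ and $1+CK\eta$. Since the classes are regular, the true
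surveys change these means by at most $CK^{-9}$. The number of outer gates at
each $i$ is Poisson with mean $\alpha K+o(1)$. The expectation of the whole
ratio is therefore at most $e^{Cwn}C^ne^{-cK|S_0|}\le e^{-cKn}$. \eop

\stm{Lemma 8} \textit{Along a liquid sequence, fix $k$, draw $V$ from $\mu$,
and draw $i_1,\dots,i_k$ independently and uniformly. With probability
$1-o(1)$, for all $s\in\{\pm1\}^k$,}
\begin{equation}
\min\{E(\sigma):\sigma\in V,\ \sigma_{i_l}=s_l\text{ for all }l\}
=E_V+\sum_l\Gamma^V_{i_l}(s_l).
\label{add}
\end{equation}

\prf Write $\sigma=\sigma^V$, and call $E(\sigma^S)-E_V$ the cost of $S$. Sets
with $|S|\le\delta_0N$ have non-negative cost. In particular all $b_i\ge0$. Fix
an integer $t$. Let $X_0$ be the union of the sets counted by $\mathcal N_n$ for
$t\le n\le3t$. By Lemma 7, $\Ex\av{|X_0|}\le(e^{-cKt}+o(1))N$. So $X_0$ has a
closure $X$, except with a probability that vanishes as $t\to\infty$.

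The ball of radius $t$ around a variable is dominated by a branching process.
Its mean square size is at most $(CK^2)^{2t}$. By Cauchy--Schwarz, a uniform
variable lies within distance $t$ of $X$ with probability at most
$e^{-cKt}(CK^2)^t+o(1)$. This also vanishes as $t\to\infty$.

Let $i$ be farther than $t$ from $X$. Let $S\ni i$ be connected, with
$|S|\le\delta_0N$ and cost at most $t$. We claim that $|S|\le t$. Let $S'$ be the
component of $i$ in $S\setminus X$, and suppose $|S'|>t$. A closed walk around a
spanning tree of $S'$ uses each edge twice. Cover this walk by at most $2|S'|/t$
stretches of $2t$ steps. Each stretch visits between $t$ and $3t$ variables and
avoids $X_0$, so it contains fewer than $t/4$ weak variables. Thus fewer than
half of the variables in $S'$ are weak. By (\ref{flip}), the cost of $S$ is at
least $(w/2-16L)|S'|>t$, a contradiction. Hence $|S'|\le t$. Then $S'$ has no
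neighbor in $X$, so $S'=S$, which proves the claim.

Let $N\to\infty$ and then $t\to\infty$. With probability tending to one, the
$i_l$ are farther than $t$ from $X$, are farther than $3t$ from each other, and
have total degree at most $t/L$. All the minima in (\ref{add}) then have cost at
most $t$. The cost of a set is the sum of the costs of its components. In an
optimal set for the left side, each component contains at most one $i_l$, by the
claim. This gives the inequality $\ge$. Conversely, the separate minima on the
right are attained by empty sets or by connected sets of size at most $t$. These
sets are not adjacent to each other, and their union gives $\le$. \eop

Thus, when gates are attached to uniformly chosen variables, the formulas of the
section on message passing hold in a typical valley. A new gate has
$\Delta_V=\tilde g(h^V)$. A new star has $\Delta_V=\min_s\varepsilon(s)$, and its
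center has field $h_0$. The functions $\Gamma_j^V$ at any fixed number of other
uniformly chosen variables do not change.

\emph{The surveys.} From now on the labels are the fields, $\ell_i^V=h_i^V$. The
neighborhoods of the variables converge in empirical law to a Poisson tree. So
for fixed $r$, the empirical law of the $m_i^{(r)}(y)$ converges in probability
to $T_y^r\delta_{\mo}$. The convergence is uniform in $y\in Y$, because only
finitely many neighborhoods have a given size.

\stm{Lemma 9} \textit{Let $\zeta_r$ be the supremum, over liquid sequences, of}
\[
\limsup_{n_0\to\infty}\ \limsup_{N\to\infty}\
\Ex\,\frac1N\sum_i\sum_A\mu(A)\,\|m_i^A-m_i^{(r)}(\bar y)\| .
\]
\textit{Then $\zeta_r\le2^{1-r}$.}

\prf Clearly $\zeta_0\le2$. Delete a uniform variable $i$ with its gates, leaving
$G^-$. These smaller systems again form a liquid sequence. With probability
$1-o(1)$, the pins avoid $i$ and the deleted gates form a random star attached to
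uniform variables of $G^-$. By Lemma 8, restoring the star changes the class only
for valleys of vanishing total mass. By (\ref{cav}), Lemma 8 and Lemma 6(i),
\[
\mu_G(A,\ h_i=h)\simeq
\frac{\mu(A)\,z_*(m^A)\,F(m^A)(h)}{\sum_{A'}\mu(A')\,z_*(m^{A'})}.
\]
The right side refers to $G^-$, with $y=\bar y(G^-)$. Since the neighborhood of
$i$ is a tree with probability $1-o(1)$, we also have
$m_i^{(r+1)}\simeq F(m^{(r)})$, with inputs computed in $G^-$.

As before we may keep only regular classes. By Jensen's inequality, the quantity
defining $\zeta_{r+1}$ is at most
\[
\Ex\sum_{A,A'\text{ regular}}\mu(A)\mu(A')\,
\frac{z_*(m^A)}{z_*(m^{A'})}\,\|F(m^A)-F(m^{(r)})\|+o(1).
\]
Given $G^-$, $\theta$, the pins, $A$ and $A'$, the triples
$(m_j^A,m_j^{(r)},m_j^{A'})$ at the inputs are i.i.d. With probability $1-o(1)$
they satisfy the hypothesis of Lemma 1. So (\ref{contr}) gives
$\zeta_{r+1}\le\zeta_r/2$. \eop

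Combine this with Lemma 6(i), and let $r\to\infty$. We obtain the following
statement along every liquid sequence.

(S) Under $\mu$, the fields at any fixed number of uniformly chosen variables are
asymptotically independent. Given the instance and $\theta$, their marginals are
asymptotically i.i.d.\ with law $P_{\bar y}$.

\emph{The ground state energy.} It remains to identify $\bar y$ and to add up the
cavity increments.

\stm{Lemma 10} \textit{Along a liquid sequence, $E_V/N\to e$ under $\mu$ and
$\bar y\to y(e)$, both in probability. Moreover
$\Psi_N(e)-\Psi_{N-1}(e)\to\Sigma(e)$.}

\prf Draw $V$ from $\mu$ and write $\sigma=\sigma^V$. Let $\Delta_a$ be the
decrease of $E_V$ when gate $a$ is deleted, and $\Delta_i$ the decrease when the
star of $i$ is deleted. For an input $j$ of $a$, let $\Gamma_{j\to a}$ be
$\Gamma_j^V(\sigma_j)$ computed without $a$. Then
$0\le\Gamma_{j\to a}\le\Delta_a\le L$, and $\Delta_i$ is at most $L$ times the
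degree of $i$.

After either deletion, $\sigma$ still minimizes the energy among the
configurations of the valley that agree with it on the inputs of the deleted
gates. Apply Lemma 8 to the smaller system. For all but $o(N)$ gates and
variables, in expectation,
\[
\Delta_a=g_a(\sigma)+\sum_{j\in a}\Gamma_{j\to a},\qquad
\Delta_i=\sum_{a\ni i}\Big[g_a(\sigma)+\sum_{j\in a\setminus i}\Gamma_{j\to a}\Big].
\]
In the second formula we used that restoring the other gates of $i$ does not
change $\Gamma_j^V$ for $j\in a\setminus i$. In $\sum_i\Delta_i$, each $g_a$
appears $K$ times and each $\Gamma_{j\to a}$ appears $K-1$ times. The degrees are
uniformly integrable, so the exceptions contribute $o(N)$. Hence
\[
E_V=\sum_i\Delta_i-(K-1)\sum_a\Delta_a+o(N).
\]
By (\ref{cav}) and (S), the averages $\av{\Delta_i}$ and $\av{\Delta_a}$ are
asymptotically $-\partial_y\ln z_*$ and $-\partial_y\ln z_g$, with inputs of law
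$P_{\bar y}$. So for every continuous $\chi$,
\begin{equation}
\Ex[\chi(\bar y)\av{E_V}]/N=\Ex[\chi(\bar y)u(\bar y)]+o(1).
\label{energy}
\end{equation}
Every valley has $\alpha D-o(1)\le E_V/N\le\alpha(D+\gamma)$. By (\ref{energy}),
each limit law of $\bar y$ is supported where
$\alpha D\le u\le\alpha(D+\gamma)$. This set lies in the interior of $Y$. By
(\ref{var}), a typical valley then has $y_-<y_V<y_+$. This means
$0<E_V-\theta<\sqrt N$, so $E_V/N\to e$. Taking $\chi=u-e$ in (\ref{energy}) now
gives $\bar y\to y(e)$.

Finally, delete one variable from the system of size $N$. The remaining instance
$G^-$ has $N-1$ variables, and its mean number of gates is
\[
\alpha N(1-1/N)^K=\alpha(N-1)-\alpha(K-1)+o(1).
\]
The system of size $N-1$ is obtained from $G^-$ by adding a Poisson number of
gates with mean $\alpha(K-1)+o(1)$. The system of size $N$ is obtained by adding a
star, and its $\theta$ is larger by $e+o(1)$. On an overwhelming event, each
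change of $\ln Z$ is at most $C$ times one plus the number of added gates. We may
therefore take expectations in (\ref{cav}). By (S), the difference of the two
changes tends to $\mathcal B(y,P_y)+ye$ at $y=y(e)$, which is $\Sigma(e)$. \eop

\noindent\textit{Proof of the theorem.} Part (a) is in Lemma 2. The functions
$\psi_N=\Psi_N/N$ are bounded on $J$, and $\psi_N'=\Ex\bar y+o(1)$ lies in $Y$ up
to $o(1)$. By Lemma 3(iii), the lowest valley alone gives
\[
\psi_N(e_1)\ge y_-\,\alpha\,(\gamma/10-e^{-cK})-o(1),
\]
which is bounded away from zero. By Lemma 5, the full sequence of sizes is liquid
at $e_1$. Summing the increments of Lemma 10 gives $\psi_N(e_1)\to\Sigma(e_1)$.

Let $\psi$ be the uniform limit of $\psi_N$ along a subsequence. It increases with
slope at least $y_-$. Wherever $\psi(e)>0$ the subsequence is liquid, so
$\psi_N'(e)\to y(e)=\Sigma'(e)$. Integrating down from $e_1$ shows that
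$\psi=\Sigma$ until $\psi$ reaches zero, which happens at $e_*$. This holds for
every subsequential limit. Hence $\psi_N\to\Sigma$ on $[e_*,e_1]$, and
$\limsup\psi_N(e)<0$ for $e\in J$ below $e_*$. Recall also that
$\ln Z=\Psi_N+o(N)$ in probability.

A valley with $E_V\le eN$ has weight at least one. For $e<e_*$ we have $Z\to0$, so
with probability $1-o(1)$ there is no such valley, and $E_0>eN$. For $e>e_*$ the
sequence is liquid, and Lemma 10 provides valleys of energy $eN+o(N)$. This proves
(\ref{main}) in probability. It also holds in mean, since $E_0\le LM$. Lemma 3(iii)
gives the bounds on $Re_*$.

For (c), the number of valleys with $E_V\le eN$ is at most $Z$. For the lower bound,
work at an energy $e'\in(e_*,e)$. With probability $1-o(1)$, at least half of $Z$
then comes from valleys with $\theta<E_V<\theta+\sqrt N$. These have weight at most
one and energy below $eN$. So there are at least $\exp[N\Sigma(e')-o(N)]$ of them,
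and we let $e'\uparrow e$. Part (d) follows from Lemmas 9 and 10, because
$\mu(h_i^V=\cdot\,)$ is the average of the $m_i^A$. \eop

\emph{Conclusions.} At a fixed rate and for large $K$, the distortion of the
random-gate protocol under optimal encoding equals its 1RSB value. Near the
ground state, the complexity and the surveys of the cavity method describe actual
valleys of the energy landscape. The formula extends to all finite memoryless
sources with integer distortion, and it approaches Shannon's bound exponentially
fast in $K$. With parity checks it gives the optimum of random MAX-$K$-XORSAT at
each fixed density $\alpha>1$, for large $K$ of either parity.

The theorem has definite limits. We have not estimated $K_0$, and the proof does
not reach the value $K=6$ used in the experiments of Ref.~\cite{CMZ}. It does not
locate the satisfiability threshold or the stability threshold. Part (d) concerns
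SP before any variable is fixed, and it says nothing about the success of
decimation.

\begin{thebibliography}{99}

\bibitem{MP} M. M\'ezard and G. Parisi, J. Stat. Phys. \textbf{111}, 1 (2003).

\bibitem{MZ} M. M\'ezard and R. Zecchina, Phys. Rev. E \textbf{66}, 056126 (2002).

\bibitem{DSS} J. Ding, A. Sly and N. Sun, Ann. of Math. \textbf{196}, 1 (2022).

\bibitem{allk} \textit{The random $k$-SAT threshold}, arXiv:2612.21251.

\bibitem{FL} S. Franz and M. Leone, J. Stat. Phys. \textbf{111}, 535 (2003);
D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields \textbf{130}, 319 (2004).

\bibitem{OAI} OpenAI, \textit{The M\'ezard--Parisi formula for diluted spin
glasses}, preprint (2026), github.com/openai/math.

\bibitem{Pan} D. Panchenko, arXiv:2610.39545 and arXiv:2611.35973.

\bibitem{BSZ} Z. Bartha, N. Sun and Y. Zhang, arXiv:1904.08891.

\bibitem{MY} E. Martinian and J. S. Yedidia, in Proc. Allerton Conference on
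Communication, Control and Computing (2003).

\bibitem{CMZ} S. Ciliberti, M. M\'ezard and R. Zecchina, Phys. Rev. Lett.
\textbf{95}, 038701 (2005); see also arXiv:cond-mat/0508723.

\bibitem{CM} S. Ciliberti and M. M\'ezard, arXiv:cond-mat/0506652.

\bibitem{bounds} A. G. Dimakis, M. J. Wainwright and K. Ramchandran, in Proc. IEEE
Information Theory Workshop (2007); S. Kudekar and R. Urbanke, arXiv:0804.1697;
M. J. Wainwright, E. Maneva and E. Martinian, IEEE Trans. Inf. Theory
\textbf{56}, 1351 (2010).

\bibitem{GV} A. Gupta and S. Verd\'u, IEEE Trans. Inf. Theory \textbf{55}, 1961 (2009).

\bibitem{Berger} T. Berger, \textit{Rate Distortion Theory} (Prentice-Hall, 1971),
Chap.~2.

\bibitem{Mon} R. Monasson, Phys. Rev. Lett. \textbf{75}, 2847 (1995).

\bibitem{Tal} M. Talagrand, Probab. Theory Relat. Fields \textbf{117}, 303 (2000).

\bibitem{clust} M. M\'ezard, T. Mora and R. Zecchina, Phys. Rev. Lett.
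\textbf{94}, 197205 (2005); D. Achlioptas and F. Ricci-Tersenghi, in Proc. STOC
(2006); D. Achlioptas and A. Coja-Oghlan, in Proc. FOCS (2008).

\bibitem{pin} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008);
P. Raghavendra and N. Tan, in Proc. SODA (2012); A. Coja-Oghlan, F. Krzakala,
W. Perkins and L. Zdeborov\'a, Adv. Math. \textbf{333}, 694 (2018).

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B \textbf{68},
214403 (2003).

\bibitem{LP} G. Last and M. Penrose, \textit{Lectures on the Poisson Process}
(Cambridge University Press, 2017).

\bibitem{MR} A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B \textbf{33},
339 (2003).

\end{thebibliography}

\end{document}
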